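# The Rate-Distortion-Energy Exponent of Orthogonal Transform Coding, with an Application to Energy-Neutral Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that lives on harvested energy must decide how much of it to spend on compression. For a transform-coded Gauss-Markov source, the standard model makes the excess rate inversely proportional to the compression energy. This work determines how far that law can be improved when energy is charged per plane rotation of an orthogonal transform, while quantization, entropy coding and data movement are free. For a stationary Gaussian source with a positive, analytic, non-constant spectrum, the least excess over the rate-distortion function with $m$ rotations per sample is shown to be $2^{-4m/\beta+O(\log^2 m)}$. Here $\beta$ is the fraction of the spectrum above the reverse water-filling level. The lower bound holds for every frame length, for arbitrary vector quantization of each coefficient across independent frames, and for joint entropy coding and decoding. A pruned lapped transform with ideal vector quantizers attains the exponent. Finally, for an energy-neutral sensor with these coders, unlimited buffers and energy $\nu\to0$ per rotation, the least feasible distortion is shown to exceed the Shannon limit by $(a+o(1))\,\nu\log(1/\nu)$, with an explicit constant $a$.

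## I. Introduction

Over a short radio link, compressing a measurement can take as much energy as sending it. Castiglione, Simeone, Erkip and Zemen [1] studied how an energy-harvesting sensor should divide its energy between the two tasks. They describe the compressor by a rate-distortion-energy function, and look for policies that keep the data queue stable under an average distortion constraint.

The distortion that such policies reach depends on the function that is assumed. For a Gauss-Markov source, [1, Example 2] follows [2] and uses a transform coder whose energy per sample is proportional to the transform size. Its excess rate decays as the inverse of the energy. Fast transforms clearly do better. In this paper we ask what the best orthogonal transform coder can do, and what distortion the sensor reaches when the coder and the policy are both optimized.

The closest work on the coding problem is that of Gormish and Gill [3] and of Goyal and Vetterli [4], who compare computation, rate and distortion for specific families of block transforms. Pearl [5] bounded the loss of Fourier transform coding in terms of the block length. Fast factorizations of the Gauss-Markov Karhunen-Loève transform are given in [6]. Lower bounds on the number of rotations are known for the Fourier matrix [7] and for generic orthogonal matrices [8]. Those bounds concern a prescribed matrix, whereas a coder may use any matrix, any quantizers and any decoder. We know of no earlier bound of this generality on the coding performance.

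Other related works extend [1] to finite buffers [9], delay constraints [10] and multihop networks [11]. They all take the energy cost of source acquisition and compression as given.

Our contributions are the following.

(*i*) We model the source encoder as an orthogonal transform coder that pays for each plane rotation (Sec. II).

(*ii*) For Gaussian sources with positive, analytic, non-constant spectra, we prove that $m$ rotations per sample leave an excess rate of at least $c\,2^{-4m/\beta}$, where $\beta$ is the active fraction of the spectrum. Each coefficient may be quantized arbitrarily across independent frames (Sec. III-A).

(*iii*) We construct coders, with ideal vector quantizers, that attain this exponent at every distortion level (Secs. III-B and III-C).

(*iv*) For these coders and unlimited buffers, we find the leading term, including its constant, of the excess distortion of an energy-neutral sensor as the energy $\nu$ per rotation vanishes. Its order is $\nu\log(1/\nu)$, whereas the inverse law of [1] leads to $\sqrt\nu$ (Sec. IV).

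## II. System Model

This section describes the sensor, the class of source encoders and the quantities to be determined. We write $\log$ for the base-2 logarithm, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\langle F\rangle=\int_{\mathbb T}F(\omega)\,d\omega/2\pi$.

The sensor is that of [1]. In slot $k$ it harvests energy $E_k$ and sees an observation state $Q_k$ and a channel gain $H_k>0$. These processes are jointly stationary and ergodic. The last two take finitely many values, and $\bar E=\mathbb E[E_k]\in(0,\infty)$. There are $b$ channel uses per source sample. Energy is measured per channel use, and data in nats per source sample.

In each slot the sensor selects a distortion $D_k\in(0,d_{max}]$, a compression energy $T_{s,k}\ge0$ and a transmission energy $T_{t,k}\ge0$. The battery and the data queue are unlimited, start from finite values, and obey

$$\tilde E_{k+1}=\tilde E_k-T_{s,k}-T_{t,k}+E_{k+1},\qquad T_{s,k}+T_{t,k}\le\tilde E_k, \tag{1}$$

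$$\tilde X_{k+1}=\big[\tilde X_k-g^{H_k}(T_{t,k})\big]^++f^{Q_k}(D_k,T_{s,k}). \tag{2}$$

The channel rate is $g^h(T)=b\ln(1+hT)$, and the source rate $f^q$ is defined below.

In state $q$ the source is a real, zero-mean, stationary Gaussian process with spectral density $S_q$ and variance $\langle S_q\rangle=d_{max}$. Distortion is mean square error. **Every spectrum is assumed to be positive, real-analytic and non-constant on $\mathbb T$.** Until Sec. IV we mostly fix $q$ and omit it. We let $S_{min}$ and $S_{max}$ be the extreme values of $S$, and $\kappa<\infty$ the number of its monotone pieces.

### A. Rate, Distortion and Energy of a Transform Coder

Without an energy constraint, the least rate is given by reverse water-filling [12]. For a water level $\theta>0$,

$$D(\theta)=\langle\min(S,\theta)\rangle,\qquad R(D(\theta))=\tfrac12\langle\ln^+(S/\theta)\rangle,\qquad \beta(\theta)=\langle\mathbf 1\{S>\theta\}\rangle. \tag{3}$$

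Each $D\in(0,d_{max})$ has a unique water level. At that level $\beta>0$, $dD/d\theta=\beta$ and $dR/dD=-1/(2\theta)$.

**Example 1.** The Gauss-Markov source with correlation $0<q<1$ has
$$S(\omega)=\frac{d_{max}(1-q^2)}{1-2q\cos\omega+q^2}.$$
Here $\beta=1$ exactly when $D\le d_{max}(1-q)/(1+q)$. In this range, the Karhunen-Loève transform of size $n$ has excess rate $\frac1{2n}\ln\frac1{1-q^2}$. Charging an energy per sample proportional to $n$ gives the inverse law of [1, Example 2].

A *rotation* is an orthogonal map that acts on two real coordinates. The *cost* of an orthogonal matrix is the least number of rotations in a factorization of it into rotations and signed permutations. Every $n\times n$ orthogonal matrix has cost at most $n(n-1)/2$.

Let $\Sigma$ be the covariance matrix of $n$ consecutive source samples. An *$m$-coder* consists of integers $n,K\ge1$ and the following operations on $K$ independent frames $X_1,\dots,X_K\sim\mathcal N(0,\Sigma)$.

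1. A fixed orthogonal matrix $U$ of cost at most $mn$ produces $Y_j=UX_j$.
2. For each $i\le n$, an arbitrary quantizer maps the *stream* $(Y_{1,i},\dots,Y_{K,i})$ to a discrete index $W_i$.
3. The indices $W=(W_1,\dots,W_n)$ are entropy coded jointly, at rate $H(W)/(nK)$.
4. An arbitrary function of $W$ reconstructs all the frames.

Since $n$ is unrestricted, lapped transforms and orthogonal filter banks acting on a long frame are included. The case $K=1$ is scalar quantization of a single frame. The frames are independent so that the quantizers, which are free, cannot take over the task of the transform.

Let $R(D,m)$ be the infimum of the rates of $m$-coders with distortion at most $D$ per sample. If one rotation consumes energy $\nu$, the source rate in (2) is

$$f^q(D,T_s)=R_q(D,\,bT_s/\nu). \tag{4}$$

As in [1, Example 2], only the transform is charged, and slots are taken to be long enough for asymptotic rates to apply.

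### B. Problem Definition

The first problem is to find how fast $R(D,m)-R(D)$ decays with $m$.

For the second, call a causal policy *$\bar D$-feasible* if $\tilde X_k$ converges in distribution to a finite random variable and $\limsup_{t}\frac1t\sum_{k\le t}D_k\le\bar D$ almost surely. We seek the infimum $D^*(\nu)$ of the values $\bar D$ for which such a policy exists.

## III. Compression Under an Energy Constraint

In this section we determine the exponent of $R(D,m)-R(D)$. Both bounds use the function

$$\psi_\theta(s)=\tfrac12\ln^+\frac s\theta+\frac{\min(s,\theta)}{2\theta}=\min_{0<d\le s}\Big[\tfrac12\ln\frac sd+\frac d{2\theta}\Big]$$

and its average $L(\theta)=\langle\psi_\theta(S)\rangle$. By (3),

$$L(\theta)\le R(D)+\frac D{2\theta}\quad\text{for all }\theta>0,\text{ with equality if }D=D(\theta). \tag{5}$$

Put $\lambda(s)=(1/\theta-1/s)^+=1/\theta-2\psi_\theta'(s)$ and
$$B_\theta(x,s)=\psi_\theta(s)+\psi_\theta'(s)(x-s)-\psi_\theta(x).$$
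The function $\psi_\theta$ is concave, and its derivative has Lipschitz constant $1/(2\theta^2)$. Therefore

$$\frac{\theta^2}4\big(\lambda(x)-\lambda(s)\big)^2\le B_\theta(x,s)\le\frac{(x-s)^2}{4\theta^2}. \tag{6}$$

For a unit vector $u\in\mathbb R^n$, let $\hat u(\omega)=\sum_tu_te^{\mathrm it\omega}$. Then $\langle|\hat u|^2\rangle=1$, and the coefficient $u^TX_j$ has variance $\sigma_u^2=\langle S|\hat u|^2\rangle$. When $u$ ranges over an orthonormal basis, $\sum_u|\hat u(\omega)|^2=n$ for every $\omega$. It follows that

$$\frac1n\sum_u\psi_\theta(\sigma_u^2)-L(\theta)=\frac1n\sum_u\big\langle B_\theta(S,\sigma_u^2)\,|\hat u|^2\big\rangle. \tag{7}$$

### A. A Lower Bound for All Coders

**Proposition 2.** *For every $\theta>0$, an $m$-coder with rate $\rho$ and distortion $d$ satisfies $\rho+d/(2\theta)\ge L(\theta)$. If $\beta=\beta(\theta)>0$, there is a constant $c=c(S,\theta)>0$ such that, for all $m\ge0$,*

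$$\rho+\frac d{2\theta}\ge L(\theta)+c\,2^{-4m/\beta}. \tag{8}$$

*In particular, $R(D,m)\ge R(D)+c\,2^{-4m/\beta}$ at $D=D(\theta)$.*

*Remark 3.* The exponent can be read as follows. An excess rate $\Delta$ requires frequency resolution $\sqrt\Delta$ on the active band. A fraction $\beta$ of the basis vectors must then spread over $\Delta^{-1/2}$ samples, and so have entropy $\frac12\log(1/\Delta)$. One rotation creates at most two bits of entropy.

The auxiliary variable in Step 1 below is borrowed from converses for Gaussian multiterminal source coding [13], [14]. Step 3 combines Ailon's matrix entropy [7] with Hirschman's uncertainty principle [15].

*Proof:* We may assume that $\rho$ and $d$ are finite. Let $u_1,\dots,u_n$ be the rows of $U$. Put $\Lambda=\lambda(\Sigma)$, $a_i=u_i^T\Lambda u_i$ and $L_n=\frac1n\operatorname{tr}\psi_\theta(\Sigma)$.

*Step 1: The transform must nearly diagonalize $\Lambda$.* We show that

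$$\rho+\frac d{2\theta}\ge L_n+\frac{c_1}n\sum_i\|(\Lambda-a_iI)u_i\|^2,\qquad c_1=\frac14\Big(\frac2{S_{min}}+\frac1\theta\Big)^{-2}. \tag{9}$$

Let $\Sigma'=U\Sigma U^T$, $\Lambda'=U\Lambda U^T$ and $A=\Sigma'^{-1}+\Lambda'$. On an eigenvector of $\Sigma'$ with eigenvalue $s$, the matrix $A$ has eigenvalue $1/\min(s,\theta)$. Let
$$\Gamma=\frac1K\sum_j\operatorname{Cov}\big(Y_j-\mathbb E[Y_j|W]\big).$$
Then $\operatorname{tr}\Gamma\le nd$ and $\Gamma\preceq\Sigma'$.

Write $p(y)$ for the density of $Y=(Y_1,\dots,Y_K)$ and $p_w(y)$ for its density given $W=w$. Let $\tilde p_w(y)$ be the density under which the frames are independent with laws $\mathcal N(\mathbb E[Y_j|W=w],A^{-1})$. Put $\mathcal D=\mathbb E\,\mathrm{KL}(p_W\|\tilde p_W)$. Since $W$ is a function of $Y$,

$$H(W)=\mathbb E\ln\frac{p_W(Y)}{p(Y)}=\mathcal D+\frac K2\big[\ln\det(A\Sigma')+n-\operatorname{tr}(A\Gamma)\big].$$

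Using $A\succeq I/\theta$ and the two bounds on $\Gamma$, we get

$$n\rho+\frac{nd}{2\theta}\ge\frac{\mathcal D}K+\frac12\Big[\ln\det(A\Sigma')+n-\operatorname{tr}\big((A-I/\theta)\Sigma'\big)\Big]=\frac{\mathcal D}K+nL_n. \tag{10}$$

The last equality holds eigenvalue by eigenvalue.

To bound $\mathcal D$, let $\tau=S_{min}/2$. Since $\Sigma'\succeq S_{min}I$, we can write each $Y_j$ as the sum of $Z_j\sim\mathcal N(0,\Sigma'-\tau I)$ and independent white Gaussian noise of variance $\tau$. Extend both $p_w$ and $\tilde p_w$ to laws of $(Y,Z)$ through the kernel $p(z|y)$. This leaves their divergence unchanged. By the chain rule,

$$\mathcal D\ge\mathbb E\,\mathrm{KL}\big(p_W(\cdot|Z)\,\big\|\,\tilde p_W(\cdot|Z)\big).$$

Given $Z$, the streams are independent, and $\{W=w\}$ is a product event over the streams. Hence the streams are independent under $p_w(\cdot|z)$. The covariance matrix of a frame under this law, averaged over the $K$ frames, is thus a diagonal matrix $F$.

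On the other hand, $\tilde p_w(y|z)\propto p(y|z)\,\tilde p_w(y)/p(y)$. This law is Gaussian, with independent frames of precision matrix $M=I/\tau+\Lambda'$. The Gaussian maximum-entropy bound gives

$$\mathrm{KL}\big(p_w(\cdot|z)\|\tilde p_w(\cdot|z)\big)\ge\frac K2\big[\operatorname{tr}(MF)-n-\ln\det(MF)\big]\ge\frac K2\sum_i\big[\ln M_{ii}-(\ln M)_{ii}\big].$$

The second inequality uses $M_{ii}F_{ii}-1\ge\ln(M_{ii}F_{ii})$.

The eigenvalues of $M$ are at most $1/\tau+1/\theta$, and on that range the second derivative of $\ln$ is at most $-4c_1$. Expand $\ln$ about $M_{ii}$ and integrate against the spectral measure of $M$ at the coordinate vector $e_i$. This gives

$$\ln M_{ii}-(\ln M)_{ii}\ge2c_1\|(M-M_{ii}I)e_i\|^2=2c_1\|(\Lambda-a_iI)u_i\|^2 .$$

Together with (10), this proves (9).

*Step 2: Passing to the frequency domain.* Define a linear map $\Phi:\mathbb R^n\to L^2(\mathbb T)$ by $\Phi u=\lambda(S)\hat u-\widehat{\Lambda u}$. If $\Sigma v=sv$, then $\Phi v=(\lambda(S)-\lambda(s))\hat v$. Apply (6) and (7) to an orthonormal eigenbasis of $\Sigma$:

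$$L_n-L(\theta)\ge\frac{\theta^2}{4n}\sum_v\|\Phi v\|^2=\frac{\theta^2}{4n}\sum_i\|\Phi u_i\|^2. \tag{11}$$

The equality holds because the Hilbert-Schmidt norm does not depend on the basis. Now
$$(\lambda(S)-a_i)\hat u_i=\Phi u_i+\big((\Lambda-a_iI)u_i\big)^{\wedge}.$$
Adding (9) and (11) therefore yields

$$\rho+\frac d{2\theta}-L(\theta)\ge c_2V,\qquad V=\frac1n\sum_i\big\langle(\lambda(S)-a_i)^2|\hat u_i|^2\big\rangle, \tag{12}$$

with $c_2=\frac12\min(c_1,\theta^2/4)$. This proves the first assertion.

*Step 3: Few rotations cannot make $V$ small.* For a unit vector $u$, let $\mathsf H(u)=-\sum_tu_t^2\ln u_t^2$. A rotation of two orthonormal rows $u,v$ preserves the probability vector $((u_t^2+v_t^2)/2)_t$. Twice the entropy of that vector lies between $\mathsf H(u)+\mathsf H(v)$ and $\mathsf H(u)+\mathsf H(v)+2\ln2$. So a rotation raises the sum of the row entropies by at most $2\ln2$. Signed permutations do not change this sum, and it is zero for the identity. Hence

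$$\frac1n\sum_i\mathsf H(u_i)\le2m\ln2. \tag{13}$$

The Hausdorff-Young inequality $\|\hat u\|_{p/(p-1)}\le\|u\|_p$ holds for $1<p\le2$, with equality at $p=2$. Differentiating at $p=2$ gives

$$\big\langle|\hat u|^2\ln|\hat u|^2\big\rangle\le\mathsf H(u). \tag{14}$$

Let $\mathcal A=\{S>\theta\}$ and $\varphi=\lambda(S)$. On $\mathcal A$ we have $\varphi'=S'/S^2$, so $\ln|\varphi'|$ is integrable there by analyticity. For $x>0$, define

$$\Psi_i=e^{-x(\varphi-a_i)^2}\times\begin{cases}\sqrt x\,|\varphi'|&\text{on }\mathcal A,\\ 1&\text{elsewhere.}\end{cases}$$

A change of variables on each monotone piece of $S$ shows that $\langle\Psi_i\rangle\le1+\kappa$. By Jensen's inequality and (14),
$$\langle|\hat u_i|^2\ln\Psi_i\rangle\le\mathsf H(u_i)+\ln(1+\kappa).$$
Average over $i$, using $\frac1n\sum_i|\hat u_i|^2=1$ and (13):

$$-xV+\frac\beta2\ln x+\big\langle\mathbf 1_{\mathcal A}\ln|\varphi'|\big\rangle\le2m\ln2+\ln(1+\kappa).$$

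Since $x$ is arbitrary and $\beta>0$, we have $V>0$. The choice $x=1/V$ gives $V\ge c_3\,2^{-4m/\beta}$ with $c_3=c_3(S,\theta)>0$. Now (8) follows from (12). ∎

### B. Computing a Band of the Fourier Transform

To meet (8), almost every rotation must create almost two bits of entropy, and must do so in the active band. An ordinary fast Fourier transform (FFT) spends a constant fraction of its rotations on twiddle factors, and it resolves all frequencies. The two lemmas below remove both losses.

They are tools, assembled from known ideas. Twiddle factors are traded for interpolation, as in [16]. The resulting multidimensional transform is computed by the polynomial transforms of [17], a combination used for integer multiplication in [18]. The cutting argument in Lemma 4 is in the spirit of [19].

Identify $\mathbb C$ with $\mathbb R^2$. Multiplying one coordinate by a phase then costs at most 1, and the butterfly $(x,y)\mapsto(x+y,x-y)/\sqrt2$ costs at most 2. All lengths below are powers of two. Define the unitary transform

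$$(G_Nz)(\omega)=N^{-1/2}\sum_{t=0}^{N-1}z_te^{\mathrm it\omega},\qquad\omega\in\Omega_N=\{\omega\in\mathbb T:e^{\mathrm iN\omega}=-1\}.$$

The radix-2 FFT computes $G_N$, or the ordinary unitary discrete Fourier transform (DFT), at cost $O(N\log N)$.

Let $P_N$ be the signed shift given by $P_Ne_t=e_{t+1}$ for $t<N-1$ and $P_Ne_{N-1}=-e_0$. The transform $G_N$ turns $P_N$ into multiplication by $e^{\mathrm i\omega}$. For a unitary $P$ and a function $\chi$ on $\mathbb T$, we write $\chi[P]$ for the matrix obtained by replacing each eigenvalue $e^{\mathrm i\omega}$ by $\chi(\omega)$.

Fix a sufficiently large power of two $\ell$, and put $\eta=2^{-3\ell}$. Call a frequency $\xi\in(-\pi,\pi]$ *good* if $|\xi|\le\pi-1/\ell$, and *bad* otherwise. For $r\ge2$, the points of $\Omega_r$ lie at odd multiples of $\pi/r$ from $\pi$, so at most $r/\ell$ of them are bad.

Errors are measured in operator norm. They add at most under products of unitaries, and the error of a direct sum is the largest error of a summand.

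**Lemma 4.** *For $a\in[0,1]$ there is a function $\chi_a$ of modulus one, equal to $e^{\mathrm ia\xi}$ at every good $\xi$, with the following property. For $2\le r\le2^\ell$, the matrix $\chi_a[P_r]$ is within $O(\ell\eta)$ of a unitary of cost $O(r\log\ell)$. The constants are absolute.*

*Proof:* Let $\varsigma$ be the convolution of the periodic sawtooth, equal to $\xi$ on $(-\pi,\pi]$, with a Gaussian density of standard deviation $\ell^{-2}$. Put $\chi=e^{\mathrm ia\varsigma}$.

A good $\xi$ is at least $\ell$ standard deviations from a jump. Thus $|\varsigma(\xi)-\xi|=O(e^{-\ell^2/2})$, which is at most $\eta$. Define $\chi_a$ to be $e^{\mathrm ia\xi}$ at good frequencies and $\chi(\xi)$ at bad ones. It is then enough to approximate $\chi[P_r]$.

The function $\varsigma$ is entire, and $|\varsigma|\le\pi\sqrt e$ on the strip $|\operatorname{Im}\xi|\le\ell^{-2}$. So the $j$th Fourier coefficient of $\chi$ is $O(e^{-|j|/\ell^2})$. Hence $\chi$ is uniformly within $\eta$ of a trigonometric polynomial of degree $\ell^4$.

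If $r\le\ell^8$, apply $G_r$, the phases $\chi(\xi)$, and $G_r^{-1}$. The cost is $O(r\log\ell)$.

If $r>\ell^8$, compare $P=P_r$ with $P'=P_{r/2}\oplus P_{r/2}$. We have $P^je_t=P'^je_t$ for all $|j|\le\ell^4$, except for $t$ in a set $J$ of $4\ell^4$ indices near the ends of the two halves. Let $\Pi$ be the projection on the coordinates outside $J$. The unitary $T=\chi[P']^*\chi[P]$ then satisfies $\|(T-I)\Pi\|\le2\eta$. By unitarity, $\|\Pi(T-I)\|\le2\eta$ as well.

Thus $T$ is within $4\eta$ of $T_{JJ}\oplus I$, and the singular values of $T_{JJ}$ are within $4\eta$ of 1. Replacing $T_{JJ}$ by its unitary polar factor gives a unitary $\tilde T$ that acts only on $J$ and satisfies

$$\big\|\chi[P_r]-\big(\chi[P_{r/2}]\oplus\chi[P_{r/2}]\big)\tilde T\big\|\le8\eta.$$

The cost of $\tilde T$ is $O(|J|^2)=O(\ell^8)$. Repeat the halving until the length is $\ell^8$. This uses fewer than $r/\ell^8$ corrections, arranged in at most $\ell$ levels. They add $O(r)$ to the cost and $8\ell\eta$ to the error. ∎

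We say that a map *computes* certain outputs *with error $\varepsilon$* if it is within $\varepsilon$ of a unitary map that has those outputs among its coordinates.

**Lemma 5.** *Let $2^{\ell/2}<N\le2^\ell$, and let $\mathcal B\subseteq\mathbb T$ be a union of at most $\kappa$ arcs with $\langle\mathbf 1_{\mathcal B}\rangle=\beta'$. The outputs $(G_Nz)(\omega)$, $\omega\in\Omega_N\cap\mathcal B$, can be computed with error $O(\ell^2\eta)$ by a unitary of cost at most*

$$\beta'N\log N+O_\kappa(N\log^2\ell).$$

*Proof:* In Steps 1 to 3, $N$ denotes any length up to $2^\ell$.

*Step 1: Splitting.* Let $N=rs$ with $r,s\ge2$, and put $z^{(j)}_t=z_{j+st}$ for $0\le j<s$ and $0\le t<r$. Each $\omega\in\Omega_N$ has a unique form $(\xi+2\pi k)/s$, with $\xi\in\Omega_r$ taken in $(-\pi,\pi)$ and $0\le k<s$. Moreover,

$$(G_Nz)(\omega)=s^{-1/2}\sum_je^{2\pi\mathrm ijk/s}\,e^{\mathrm ij\xi/s}\,(G_rz^{(j)})(\xi). \tag{15}$$

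Define $s$ channels by

$$v^{(k)}=s^{-1/2}\sum_je^{2\pi\mathrm ijk/s}\,\chi_{j/s}[P_r]\,z^{(j)}. \tag{16}$$

By Lemma 4, the filters in (16) cost $O(N\log\ell)$ in total, with error $O(\ell\eta)$.

For good $\xi$, the number $(G_rv^{(k)})(\xi)$ equals (15). For bad $\xi$, the $s$ numbers $(G_rv^{(k)})(\xi)$ can be turned into the values (15) by an inverse DFT of length $s$, then $s$ phases, then a DFT. We call this a *repair*. All repairs together cost $(r/\ell)\,O(s\log s)=O(N)$.

*Step 2: All frequencies.* For $N\ge4$, take $r=2^{\lceil(\log N)/2\rceil}$, so that $s$ divides $r$. In (16), replace the scalar $e^{2\pi\mathrm i/s}$ by the signed permutation $\Theta=P_r^{2r/s}$.

At $\xi=(2p+1)\pi/r$, the matrix $\Theta$ acts as $e^{2\pi\mathrm i(2p+1)/s}$. The replacement therefore only permutes the outputs at $\xi$, by $k\mapsto(2p+1)k\bmod s$.

Since $\Theta^{s/2}=-I$, the radix-2 algorithm evaluates the modified sums with $(s/2)\log s$ operations of the form
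$$(x,y)\mapsto(x+\Theta^jy,\ x-\Theta^jy)/\sqrt2.$$
Each costs at most $2r$, for a total of $N\log s$. Now apply $G_r$ to every channel recursively, and repair. The resulting cost $\mathsf C(N)$ satisfies

$$\frac{\mathsf C(N)}N-\log N\le\frac{\mathsf C(r)}r-\log r+O(\log\ell).$$

The recursion reaches length 2 after $O(\log\ell)$ levels. Hence $\mathsf C(N)\le N\log N+O(N\log^2\ell)$, with error $O(\ell^2\eta)$.

*Step 3: Bad frequencies only.* For $N\ge2\ell$, use (16) unmodified with $s=\ell$. With ordinary FFTs of length $\ell$, this costs $O(N\log\ell)$. Then apply an ordinary FFT to $v^{(0)}$ alone, at cost $O((N/\ell)\log N)=O(N)$.

This computes all outputs with $|\omega|\le1/\ell$, because $\xi=\ell\omega$ is then good. Multiplying the input by $(-1)^t$ beforehand shifts the frequencies by $\pi$. So the outputs of $G_N$ at all bad frequencies can be computed at cost $O(N\log\ell)$, with error $O(\ell\eta)$.

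*Step 4: The set $\mathcal B$.* Let $N$ be as in the statement. Use (16) with $s=\ell$ and $r=N/\ell\ge2\ell$. Channel $k$ corresponds to the arc $(2\pi k+(-\pi,\pi))/\ell$, and at most $\beta'\ell+2\kappa$ of these arcs meet $\mathcal B$.

Apply Step 2 to those channels and Step 3 to all the others. Every channel is now known at every bad $\xi$, so the repairs can be made. This yields all the outputs in $\mathcal B$, at cost at most

$$(\beta'\ell+2\kappa)\big(r\log r+O(r\log^2\ell)\big)+O(N\log\ell)\le\beta'N\log N+O_\kappa(N\log^2\ell).\qquad∎$$

### C. An Exponent-Optimal Class of Coders

**Proposition 6.** *Let $D\in(0,d_{max})$ have water level $\theta$, and let $\beta=\beta(\theta)$. There is a constant $C=C(S,D)$ such that, for all $m\ge0$ and all $D'\in[D,d_{max}]$,*

$$R(D',m)\le R(D')+2^{-4m/\beta+C\log^2(m+2)}. \tag{17}$$

*Remark 7.* Propositions 2 and 6 together give the main result:

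$$c\,2^{-4m/\beta}\ \le\ R(D,m)-R(D)\ \le\ 2^{-4m/\beta+C\log^2(m+2)}. \tag{18}$$

Equivalently, as $\Delta\to0$, the number of rotations per sample needed for excess rate $\Delta$ is
$$\frac\beta4\log\frac1\Delta+O\Big(\big(\log\log\tfrac1\Delta\big)^2\Big).$$

*Proof:* Let $N$ be a large power of two, and take frames of length $n=N^2$. All constants may depend on $S$ and $D$, but not on $N$ or $D'$.

*Step 1: The basis.* We use the modulated lapped transform [20]. Put $\omega_k=\pi(k+\frac12)/N$. Let $\gamma(x)=\sin\frac\pi2(x+\frac12)$ on $[-\frac12,\frac32]$, and $\gamma=0$ elsewhere. For $0\le j,k<N$, the basis vector $u_{j,k}$ has the entry

$$\sqrt{2/N}\;\gamma\Big(\frac{t+1/2}N\Big)\cos\big(\omega_k(t+\tfrac12)\big)$$

at position $jN+t\bmod n$, for $-N/2\le t<3N/2$. Its other entries are zero.

This transform factors into two orthogonal stages. First, for each $j$ and each $0\le t<N/2$, with $a=(t+\frac12)/N$, the pair of samples $(x,x')$ at positions $jN+t$ and $jN-1-t$ is replaced by

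$$\big(\gamma(a)x+\gamma(-a)x',\ \ \gamma(a)x'-\gamma(-a)x\big).$$

These are $n/2$ rotations. Second, each block of length $N$ is multiplied by the orthogonal DCT-IV matrix $\mathsf D_{k,t}=\sqrt{2/N}\cos(\omega_k(t+\frac12))$. The factorization holds because $\gamma(1-x)=\gamma(x)$, and because the cosines are even about the left edge of a block and odd about its right edge.

Extend $u=u_{j,k}$ by zero outside the frame. By Parseval's identity,

$$\big\langle(\cos\omega-\cos\omega_k)^2|\hat u|^2\big\rangle=\sum_{t\in\mathbb Z}\Big(\frac{u_{t+1}+u_{t-1}}2-u_t\cos\omega_k\Big)^2.$$

The expression in parentheses vanishes for a pure cosine of frequency $\omega_k$, and $\gamma$ is Lipschitz. So for $0<j<N-1$ the sum has $O(N)$ nonzero terms, each of size $O(N^{-3})$. For the two blocks that wrap around the frame, there are four further terms of size $O(N^{-1})$.

Since $S$ is smooth, even and periodic, $|S'(\omega)|=O(|\sin\omega|)$. Thus $S$ is a Lipschitz function of $\cos\omega$. Only a fraction $2/N$ of the vectors wrap around, and therefore

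$$\max_{j,k}\big|\sigma^2_{u_{j,k}}-S(\omega_k)\big|=O(N^{-1/2}),\qquad\frac1n\sum_u\big\langle(S-\sigma_u^2)^2|\hat u|^2\big\rangle=O(N^{-2}). \tag{19}$$

*Step 2: Rate allocation.* Put $D''=D'-2S_{max}N^{-2}$, and choose $\theta'$ so that
$$\frac1n\sum_u\min(\sigma_u^2,\theta')=D''.$$
By (19) and a Riemann sum estimate, the left side equals $D(\theta')+O(N^{-1/2})$. The function $D(\cdot)$ has slope at least $\beta$ below $\theta$, so $\theta'\ge\theta-O(N^{-1/2})$. By (5), (6), (7) and (19),

$$\frac1{2n}\sum_u\ln^+\frac{\sigma_u^2}{\theta'}\le L(\theta')-\frac{D''}{2\theta'}+O(N^{-2})\le R(D')+O(N^{-2}). \tag{20}$$

The last step also uses that $R$ is Lipschitz on $[D/2,d_{max}]$.

Call $u_{j,k}$ *needed* if its variance exceeds $\theta'$. By (19), this implies that $\omega_k$ lies in $\mathcal B=\{S>\theta-C_1N^{-1/2}\}$, for a suitable constant $C_1$. The set $\mathcal B$ is symmetric and consists of at most $\kappa$ arcs. The zeros of $S-\theta$ have finite order, so $\beta'=\langle\mathbf 1_{\mathcal B}\rangle\le\beta+O(N^{-\epsilon})$ for some $\epsilon>0$. In particular, $\beta'\log N\le\beta\log N+O(1)$.

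*Step 3: Computing the needed coefficients.* After the first stage, process the blocks four at a time. Pack two of them as the real and imaginary parts of $x\in\mathbb C^N$. Pack the other two likewise in $y$, and let $y'_t=y_{N-1-t}$. Form

$$z_{N+t}=(x_t+y'_t)/\sqrt2,\qquad z_{N-1-t}=(x_t-y'_t)/\sqrt2,\qquad0\le t<N.$$

We have $\Omega_{2N}=\{\pm\omega_k\}$ and $\sin(\omega_k(t+\frac12))=(-1)^k\cos(\omega_k(N-t-\frac12))$. Direct substitution gives

$$e^{\mp\mathrm i\omega_k(N-1/2)}\,(G_{2N}z)(\pm\omega_k)=\frac{(\mathsf Dx)_k\pm\mathrm i(-1)^k(\mathsf Dy)_k}{\sqrt2}.$$

Two phases and a butterfly thus recover the $k$th coefficient of all four blocks.

Apply Lemma 5 to $G_{2N}$, with $\log2N\le\ell<2\log2N$. The cost for these $4N$ samples is at most $2\beta'N\log2N+O(N\log^2\ell)$, and the error is at most $N^{-2}$. We obtain an orthogonal matrix $U$ whose cost per sample is at most

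$$\frac\beta2\log N+C_2(\log\log N)^2. \tag{21}$$

It is within $N^{-2}$ of an orthogonal matrix $\tilde U$ whose rows include all the needed vectors.

*Step 4: The coder.* The remaining rows of $\tilde U$ have the same total variance as the basis vectors that are not needed, since both sets span the same subspace. Passing from $\tilde U$ to $U$ changes each variance by at most $2S_{max}N^{-2}$.

Quantize each needed stream of $U$ to distortion $\theta'$, reconstruct the other streams by zero, and apply $U^T$. The distortion is at most $D''+2S_{max}N^{-2}=D'$. Each stream is i.i.d. Gaussian. By the rate-distortion theorem [12] and (20), the rate is at most $R(D')+O(N^{-2})$ for large $K$.

For large $m$, take the largest $N$ for which (21) is at most $m$. Then $\log N\ge2m/\beta-O(\log^2m)$, which proves (17). For bounded $m$, take $U=I$ and enlarge $C$. ∎

### D. Comparison with Suboptimal Coders

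Consider Example 1 with $\beta=1$, where the optimal exponent is 4.

- The inverse law of [1] has exponent 0.
- A block transform of size $n$ with entries $O(n^{-1/2})$, such as the DCT, needs $m\ge\frac12\log n-O(1)$ by (13). Its excess rate is at least $\frac1{2n}\ln\frac1{1-q^2}$ by (9). Its exponent is therefore at most 2, however it is factored.
- The lapped transform with a split-radix FFT [21] uses $\frac23\log N+O(1)$ rotations per sample. With this count, (20) yields the exponent 3.

At larger distortions the optimal exponent grows. The table evaluates (3) for $q=0.5$ and $d_{max}=1$, one of the sources used in [1].

| $D$ | $\le1/3$ | $0.505$ | $2/3$ | $0.777$ |
|---|---|---|---|---|
| $\beta$ | $1$ | $1/2$ | $1/3$ | $1/4$ |
| exponent $4/\beta$ | $4$ | $8$ | $12$ | $16$ |

These values are asymptotic. The constants in Lemma 4 are large, and we claim no gain at practical block lengths.

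## IV. Minimal Distortion Under Energy Neutrality

We now optimize over the coders and the energy management policies together.

Let $\mathcal C(E)$ be the largest mean channel rate at mean transmission energy $E$. At $E=\bar E$ it is attained by $T^h=(\mu-1/h)^+$, where the level $\mu$ satisfies $\sum_h\Pr(h)T^h=\bar E$. Its derivative there is $b/\mu$. Let $\theta$ be the solution of

$$\sum_q\Pr(q)\,\tfrac12\langle\ln^+(S_q/\theta)\rangle=\mathcal C(\bar E),$$

and put

$$D_0=\sum_q\Pr(q)D_q(\theta),\qquad\beta_q=\beta_q(\theta),\qquad\bar\beta=\sum_q\Pr(q)\beta_q>0.$$

Thus $D_0$ is the Shannon limit, that is, the least distortion when compression is free.

**Proposition 8.** *For the sensor (1)-(2) with source rate (4), as $\nu\to0$,*

$$D^*(\nu)=D_0+\frac{\theta\bar\beta}{2\mu}\,\nu\log\frac1\nu+O\Big(\nu\big(\log\log\tfrac1\nu\big)^2\Big). \tag{22}$$

*In the lower bound, the remainder is $O(\nu)$. The upper bound is attained by a policy in which, after finitely many slots, $D_k$ and $T_{s,k}$ depend only on $Q_k$, and $T_{t,k}$ depends only on $H_k$.*

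*Remark 9.* The constant in (22) is the ratio of the source and channel water levels, times half the mean active bandwidth. The policy spends about $\frac{\beta_q}4\log\frac1\nu$ rotations per sample in state $q$.

One rotation per sample takes about $\nu/\mu$ nats away from the channel. Under an inverse law $c/m$, the least total rate loss would be $\min_m(c/m+\nu m/\mu)=2\sqrt{c\nu/\mu}$. The separate energy allocation of [1] therefore remains sufficient to the accuracy of (22), and the whole improvement from $\sqrt\nu$ to $\nu\log(1/\nu)$ comes from the coder.

*Proof:* *Lower bound.* Suppose that $\beta_q>0$. Substituting $m=\frac{\beta_q}4(\log\frac1\nu+x)$ and minimizing over real $x$ shows that

$$c_q2^{-4m/\beta_q}+\frac{\nu m}\mu\ge\frac{\nu\beta_q}{4\mu}\log\frac1\nu-O(\nu),$$

uniformly in $m$, where $c_q$ is the constant in (8). By Proposition 2, every choice of $D$ and $T_s$ satisfies

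$$f^q(D,T_s)+\frac D{2\theta}+\frac b\mu T_s\ge L_q(\theta)+\frac{\nu\beta_q}{4\mu}\log\frac1\nu-O(\nu). \tag{23}$$

This also holds when $\beta_q=0$, by the first assertion of that proposition. For the channel, concavity gives

$$-g^h(T_t)+\frac b\mu T_t\ge-g^h(T^h)+\frac b\mu T^h. \tag{24}$$

Take a $\bar D$-feasible policy, add (23) and (24) in each slot, and average over slots $1,\dots,t$. We have $\sum_q\Pr(q)L_q(\theta)=\mathcal C(\bar E)+D_0/(2\theta)$. By ergodicity, the right side therefore converges almost surely to

$$\frac{D_0}{2\theta}+\frac b\mu\bar E+\frac{\nu\bar\beta}{4\mu}\log\frac1\nu-O(\nu).$$

On the left, (1) bounds the upper limit of the average energy by $\bar E$. By (2), the average of $f-g$ is at most $\tilde X_{t+1}/t$. This ratio tends to zero in probability, hence almost surely along a subsequence. Along that subsequence, the upper limit of the left side is at most $\bar D/(2\theta)+b\bar E/\mu$. The lower bound follows.

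*Upper bound.* In states with $\beta_q=0$, take $m_q=0$ and $D^q=d_{max}$, so that the rate is zero. In the other states take

$$m_q=\frac{\beta_q}4\log\frac1\nu+C_3\Big(\log\log\frac1\nu\Big)^2,\qquad D^q=D_q(\theta)+\frac\delta{\Pr(\beta_{Q_k}>0)},$$

where $\delta>0$ is chosen below. For a large constant $C_3$ and small $\nu$, Proposition 6 gives $R_q(D^q,m_q)\le R_q(D^q)+\nu$.

In these states the derivative of $R_q$ equals $-1/(2\theta)$ at $D_q(\theta)$ and is Lipschitz nearby. So the mean distortion is $D_0+\delta$, and the mean source rate is at most

$$\mathcal C(\bar E)-\frac\delta{2\theta}+O(\delta^2)+\nu.$$

Put $T_s^q=\nu m_q/b$ and $\bar m=\sum_q\Pr(q)m_q$. Let $T_t^h$ be the water-filling allocation for the budget $\bar E-\nu\bar m/b-\nu$. The derivative of $\mathcal C$ is Lipschitz near $\bar E$, so the mean channel rate is at least
$$\mathcal C(\bar E)-\frac{\nu\bar m}\mu-O(\nu).$$
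Take $\delta=2\theta\nu\bar m/\mu+C_4\nu$, with $C_4$ large. For small $\nu$, the mean channel rate then strictly exceeds the mean source rate.

Use $(D^{Q_k},T_s^{Q_k},T_t^{H_k})$ whenever the battery allows it. Otherwise spend nothing and accept distortion $d_{max}$. The rest of the argument follows [1]. The mean harvest exceeds the mean nominal expenditure by $\nu$, so $\tilde E_k\to\infty$ almost surely and only finitely many slots are exceptional. After the last of them, the queue is driven by a stationary ergodic sequence with negative mean drift. By Loynes' theorem [22], it couples in finite time with a finite stationary solution.

The policy is therefore $(D_0+\delta)$-feasible, which proves (22). ∎

## V. Conclusions

We derived the rate-distortion-energy exponent of orthogonal transform coding, with energy charged per rotation, for Gaussian sources with positive, analytic, non-constant spectra. The excess rate decays exponentially in the number of rotations per sample, with exponent exactly $4/\beta$. For an energy-neutral sensor with these coders and unlimited buffers, the excess distortion has order $\nu\log(1/\nu)$, and no coder or policy in the model improves the constant in (22).

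The factor $2^{O(\log^2m)}$ between the two sides of (18) remains open. The lower bound does not cover predictive coders, which can reach the rate-distortion function through filtering and feedback [23]. Nor does it cover unrestricted linear circuits, for which Fourier algorithms with $o(n\log n)$ operations have recently been reported [24].
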